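# Sharp Information-Theoretic Rates for Estimating the Calibration Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The binned expected calibration error (ECE) estimates the true calibration error (TCE) of a binary classifier to within $\mathcal O(n^{-1/3})$ under a Lipschitz assumption. This rate has been conjectured to be optimal. We show that it is not: the minimax rate is $n^{-1/3}(\log n)^{-2/3}$, and it is attained by a corrected ECE that extrapolates from coarse bins to fine ones. More generally, we determine the rate up to constants for every Hölder exponent and every number of classes, with no assumption on the distribution of the scores. We then allow the model to be evaluated on its own training data, and obtain matching upper and lower bounds for every budget of conditional mutual information. The same method closes the logarithmic gap left by Lepski, Nemirovski and Spokoiny for the $L_1$ norm of a Hölder function.

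## 1 Introduction

A predicted probability is useful for a decision only if it agrees with the frequency of the event it predicts. The *true calibration error* (TCE) measures the average disagreement. It involves an unknown conditional expectation, so it has to be estimated. The usual estimator is the *expected calibration error* (ECE), which groups the predictions into bins.

Futami and Fujisawa [10] analyzed the distance between these two quantities, which they call the *total bias*. For a binary classifier with a Lipschitz calibration function, they bounded it by $\mathcal O(n^{-1/3})$ with about $n^{1/3}$ bins. They also treated the ECE computed on the training data, using conditional mutual information (CMI). Wang [20] later gave a lower bound matching $n^{-1/3}$ up to a power of $\log n$, and conjectured that no logarithm belongs in the true rate.

The exact rate has remained unknown even in the analogous Gaussian problem, which is to estimate the $L_1$ norm of a Lipschitz function. There the best upper bound is $(n\log n)^{-1/3}$ [17]. Han, Jiao and Mukherjee [13] proved this bound optimal over slightly larger Besov classes and expected it to be optimal over Hölder classes too.

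In this paper, we show that the answer is smaller than both candidates. We construct an estimator whose total bias in the setting of [10] is $\mathcal O(n^{-1/3}(\log n)^{-2/3})$ (Corollary 1). The construction covers all smoothness orders, as well as the multiclass setting left open in [10, 20].

Our second contribution concerns reuse of the training data. If the functional CMI of the learning algorithm is at most $J$, the minimax error in the binary Lipschitz case is of order

$$
n^{-1/3}\Big[\log\Big(e+\frac{n^{1/3}}{1+J}\Big)\Big]^{-2/3}+\sqrt{\frac Jn}.
$$

Theorems 3 and 4 give the upper and lower bounds in general. Theorem 5 settles the Gaussian problem.

## 2 Preliminaries

There are $K\ge2$ classes, and $d=K-1$. A data point $Z=(X,Y)\sim\mathcal D$ has a one-hot label $Y\in\{e_1,\dots,e_K\}$. A model $f_w$ maps inputs to the probability simplex, and $V=f_w(X)$ is its *score*. We identify a score with its first $d$ coordinates, which form a point of $[0,1]^d$.

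The training set $S_{\rm tr}$ and the test set $S_{\rm te}$ are independent samples from $\mathcal D^n$. An algorithm with independent randomness $R$ returns $W=\mathcal A(S_{\rm tr},R)$.

### 2.1 Calibration error and its binned estimator

Given $W=w$, define

$$
\Delta_k(v)=\mathbb E[Y_k\mid V=v]-v_k,\qquad \mathrm{TCE}(f_w)=\frac12\sum_{k=1}^K\mathbb E|\Delta_k(V)|.
$$

For $K=2$ we write $Y,V$ for $Y_1,V_1$. The TCE is then $\mathbb E|\mathbb E[Y\mid V]-V|$, as in [10]. With uniform-width bins $I_1,\dots,I_B$, the binary ECE is

$$
\mathrm{ECE}(f_w,S)=\frac1n\sum_{b=1}^B\Big|\sum_{m:\,V_m\in I_b}(Y_m-V_m)\Big|.
$$

### 2.2 Total bias and limitation of existing work

For $\beta>0$, let $s=\lceil\beta\rceil-1$. We write $\|g\|_\beta\le L$ if all partial derivatives of $g$ of order at most $s$ are bounded by $L$, and those of order $s$ are $(\beta-s)$-Hölder with constant $L$.

**Assumption 1.** Given $W=w$, each $\Delta_k$ has a version on $[0,1]^d$ with $\|\Delta_k\|_\beta\le L$.

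The Lipschitz assumption of [10] implies Assumption 1 with $\beta=1$ and constant $1+L$. Unlike [10], we do not require $V$ to have a density. Throughout,

$$\gamma=\frac{\beta}{2\beta+d},$$

and $C,c$ are positive constants that depend only on $(K,\beta,L)$ and may change between occurrences.

For $K=2$ and $\beta=1$, Corollary 1 of [10] gives

$$
\mathbb E|\mathrm{TCE}(f_w)-\mathrm{ECE}(f_w,S_{\rm te})|\le C\Big(\frac1B+\sqrt{\frac Bn}\Big).\tag{1}
$$

A better analysis of this estimator cannot improve the resulting rate (Appendix B.1).

**Proposition 1.** Let $K=2$ and $\beta=1$. For all $n$ and $B$, some distribution satisfying Assumption 1 makes the left side of (1) at least $cn^{-1/3}$.

### 2.3 Information-theoretic analysis

We use the supersample setting of [18]. Let $\tilde Z$ be an $n\times2$ array of independent draws from $\mathcal D$, with inputs $\tilde X$. Let $U$ be uniform on $\{0,1\}^n$ and independent of $\tilde Z$. The entries $\tilde Z_U$ selected by $U$ form $S_{\rm tr}$, and the remaining entries $\tilde Z_{\bar U}$ form $S_{\rm te}$. The *functional CMI* [14] is

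$$\mathrm{fCMI}=I\big(f_W(\tilde X);U\mid\tilde Z\big).$$

The argument for Theorem 5 of [10] extends (1) to $S_{\rm tr}$ at an extra cost of $C\sqrt{\mathrm{fCMI}/n}$.

**Remark 1.** That theorem is stated with a smaller quantity, the CMI of the scalar gap between the training and test ECE. This quantity does not suffice. Let $Y\equiv1$, let $X$ and $R$ be uniform on $[0,1]$, and let $f_W(x)$ equal $1-R/4$ on the training inputs and $x/2$ elsewhere. The TCE is $3/4$, while the training ECE is at most $1/4$. The gap lies in $[1/4,1]$ and, given $(\tilde Z,U)$, is uniform on an interval of length $1/4$. Its CMI is therefore at most $\log3$. For this reason we work with fCMI.

## 3 Proposed analysis of total bias

### 3.1 The extrapolated ECE

The estimator has two parameters, an integer $B\ge1$ and a real number $\kappa\in[1,\log(eB)]$. Set

$$
\ell_*=\lceil\beta^{-1}\log_2\kappa\rceil,\qquad\rho_0=2^{-d},\qquad\rho_1=2^{\beta/2},\qquad\nu=\lceil C_1\kappa\rceil .
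$$

The constant $C_1$, and $C_2$ below, depend only on $(K,\beta,L)$ and are fixed in Appendix B.2.

Divide $[0,1]^d$ into $B^d$ congruent cubes, called bins. Fix a class $k$ and a bin containing $N\ge1$ of the observed scores, say $v_1,\dots,v_N$. Let $r_m=y_{m,k}-v_{m,k}$ be the residuals and $\bar r$ their average.

**A smoother with a complex parameter.** For $0\le\ell\le\ell_*$, split the bin into $2^{d\ell}$ dyadic subcubes. Let $\mathcal P_\ell$ be the space of functions that are polynomials of degree at most $s$ on each subcube. Let $H_\ell$ be the orthogonal projection of $\mathbb R^N$ onto $\{(p(v_m))_m:p\in\mathcal P_\ell\}$. With $D_0=H_0$ and $D_\ell=H_\ell-H_{\ell-1}$, put

$$H(z)=\sum_{\ell=0}^{\ell_*}z^\ell D_\ell,\qquad z\in\mathbb C .$$

Thus $H(0)$ gives the coarsest fit and $H(1)$ the finest. For $1\le j\le N$, define

$$
\sigma_j^2=\sum_{\ell=0}^{\ell_*}\rho_0^{2\ell}(D_\ell)_{jj},\qquad
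\alpha_j=\sum_{\ell=1}^{\ell_*}\rho_1^{-\ell}\sum_m|(D_\ell)_{jm}|,\qquad
\frac1{T_j}=\frac{\sigma_j}{\sqrt\kappa}+\frac{\alpha_j}{\kappa B^\beta}.
$$

Each $T_j$ is finite because $\sigma_j^2\ge(H_0)_{jj}\ge1/N$.

**Debiasing and extrapolation.** For $h\in\mathbb C^N$, $x\in\mathbb R^N$ and $\mu\in\mathbb R$, let

$$
\Pi(t)=e^{\mathrm it\mu}\prod_{m=1}^N\big(1+\mathrm ith_m(x_m-\mu)\big),\qquad
G_T(h;x,\mu)=\frac1\pi\int_0^T\frac{2-\Pi(t)-\Pi(-t)}{t^2}\,dt .
$$

For an entire function $g$, let $\mathcal Tg=\sum_{p=0}^\nu g^{(p)}(0)/p!$ be its Taylor polynomial of degree $\nu$, evaluated at $1$. Define

$$
\Psi_j=\mathcal T\big[z\mapsto G_{T_j}(H_{j\cdot}(z);r,\bar r)\big],\qquad\Psi=\sum_{j=1}^N\Psi_j .
$$

The function in brackets is a polynomial with real coefficients, so $\Psi$ is real.

**Clipping.** With $\operatorname{sgn}0=1$, let

$$A=\max_{p\in\mathcal P_{\ell_*}}\sum_{m=1}^N\operatorname{sgn}(p(v_m))\,r_m .$$

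Let $F$ be the point of $[A-e^{C_2\kappa}\sqrt N,\ A+e^{C_2\kappa}\sqrt N]$ nearest to $\Psi$. In an empty bin, set $F=A=0$. Summing over bins $b$ and classes $k$ gives the *extrapolated ECE*,

$$\mathrm{xECE}(f_w,S)=\frac1{2n}\sum_{b,k}F_{b,k}.$$

### 3.2 Bias and concentration

**Theorem 1 (Bias analysis).** Given $W=w$, under Assumption 1,

$$
\big|\mathbb E\,\mathrm{xECE}(f_w,S_{\rm te})-\mathrm{TCE}(f_w)\big|\le C\Big(\frac1{\kappa B^\beta}+\sqrt{\frac{B^d}{\kappa n}}\Big)+e^{C\kappa}\frac{B^d}n .\tag{2}
$$

*Proof sketch.* Condition on the scores. At $z=1$, the mean of $G_{T_j}$ approximates $|\Delta_k(v_j)|$ to order $1/T_j$, up to the error of the finest fit. Its variance there is too large for direct use. Hölder continuity bounds the variation of this mean by $e^{C\kappa}/T_j$ on the disc of radius $\rho_1>1$, so $\mathcal O(\kappa)$ Taylor coefficients recover its value at $1$. These coefficients can be read off the circle of radius $\rho_0<1$. On that circle the fine levels are damped, and the variance is inflated by only $e^{C\kappa}$. The full proof is in Appendix B.2. ∎

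The next result holds for arbitrary data and needs no smoothness.

**Theorem 2 (Exponential moment).** Fix any model $f$ and any array $\tilde z$, and let $\Gamma(U)=\mathrm{xECE}(f,\tilde z_U)-\mathrm{xECE}(f,\tilde z_{\bar U})$. For all $\lambda\in\mathbb R$,

$$\log\mathbb E_Ue^{\lambda\Gamma(U)}\le\lambda^2e^{C\kappa}/n .$$

*Proof sketch.* The terms $A$ have bounded differences. The corrections $F-A$ are bounded within each bin, and each $U_m$ affects at most two bins. Finner's inequality therefore applies to them. See Appendix B.3. ∎

Choosing $\kappa$ as a small multiple of $\log n$ and $B\asymp(n/\kappa)^{1/(2\beta+d)}$ gives the following bound. It is the case $J=0$ of Theorem 3 below, applied to the algorithm that always returns $w$.

**Corollary 1.** Given $W=w$, under Assumption 1, for $n\ge2$,

$$
\mathbb E\big|\mathrm{TCE}(f_w)-\mathrm{xECE}(f_w,S_{\rm te})\big|\le Cn^{-\gamma}(\log n)^{\gamma-1}.
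$$

For $K=2$ and $\beta=1$, the rate is $n^{-1/3}(\log n)^{-2/3}$.

**Comparison with existing work:** Both terms of (1) are improved in (2). The statistical term gains a factor $\sqrt\kappa$, which is the gain obtained in Gaussian noise by [13, 17]. On its own, it would lead to $(n\log n)^{-\gamma}$. The new gain is the factor $\kappa$ in the binning term: the estimator has the resolution of the finest subcubes at the statistical cost of the coarse bins.

## 4 Generalization error analysis

### 4.1 Information-theoretic upper bound

For $0\le J\le n$, define

$$
Q=\frac{n^{1-2\gamma}}{1+J},\qquad
\varepsilon(n,J)=n^{-\gamma}\big[\log(e+Q)\big]^{\gamma-1}+\sqrt{\frac Jn}.
$$

This range covers every algorithm, since $\mathrm{fCMI}\le n\log2$.

**Theorem 3 (Generalization error bound).** Suppose that Assumption 1 holds for almost every value of $W$. Then

$$
\mathbb E\big|\mathrm{TCE}(f_W)-\mathrm{xECE}(f_W,S_{\rm tr})\big|
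\le C\Big(\frac1{\kappa B^\beta}+\sqrt{\frac{B^d}{\kappa n}}\Big)+e^{C\kappa}\Big(\frac{B^d}n+\sqrt{\frac{1+\mathrm{fCMI}}n}\Big).\tag{3}
$$

If $\mathrm{fCMI}\le J$, take $\kappa=\max\{1,c_1\log(e+Q)\}$ and $B=\lceil(n/\kappa)^{1/(2\beta+d)}\rceil$, where $c_1=c_1(K,\beta,L)$ is small enough. The right side of (3) is then at most $C\varepsilon(n,J)$.

*Proof sketch.* Theorem 2 and the Donsker–Varadhan inequality bound the gap between the training and test values. Theorem 1 bounds the remaining bias. See Appendix C.1. ∎

In the binary Lipschitz case, the fCMI form of the bound in [10] is of order $n^{-1/3}+\sqrt{J/n}$. Ours is never of larger order, and it is of strictly smaller order whenever $J=o(n^{1/3})$.

### 4.2 Tightness of the bound

An *estimator* is any rule that maps $(W,S_{\rm tr})$ to a number. It may depend on $n,J,K,\beta,L$ and the model family, but not on $\mathcal D$ or $\mathcal A$.

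**Theorem 4 (Lower bound).** For all $n\ge1$ and $0\le J\le n$, there is a family of $\lfloor e^J\rfloor$ models with the following property. For every estimator $\hat\tau$, some pair $(\mathcal D,\mathcal A)$ satisfies Assumption 1, has $\mathrm{fCMI}\le J$, and gives

$$\mathbb E\big|\mathrm{TCE}(f_W)-\hat\tau(W,S_{\rm tr})\big|\ge c\,\varepsilon(n,J).$$

*Proof sketch.* We take two priors on calibration functions whose moments agree up to order about $\log Q$ in each bin. They separate the TCE, but their $\chi^2$ divergence is at most $\lfloor e^J\rfloor$. An algorithm offered $\lfloor e^J\rfloor$ models from one prior can therefore select a model that appears to come from the other. See Appendix C.2. ∎

For $J=0$ the family has a single model, so the data act as a test set and Corollary 1 is sharp. The hard distributions have score densities. For $K=2$ and $\beta=1$, they can be taken inside the class of [10] whenever the Lipschitz constant there exceeds $1$.

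Together, Theorems 3 and 4 give the cost of reusing the training data. The test-set rate is preserved if $J\le n^{1-2\gamma-\eta}$ for a fixed $\eta>0$. The logarithmic gain fades as $J$ approaches $n^{1-2\gamma}$, and beyond that point the rate is $\sqrt{J/n}$.

### 4.3 Application to the $L_1$ norm in Gaussian white noise

**Theorem 5.** Observe $dY(x)=g(x)\,dx+n^{-1/2}d\mathsf W(x)$ on $[0,1]$, where $\mathsf W$ is a Brownian motion. As $n\to\infty$,

$$
\inf_{\hat\tau}\sup_{\|g\|_\beta\le L}\mathbb E\big|\hat\tau-\|g\|_{L_1}\big|\asymp n^{-\frac\beta{2\beta+1}}(\log n)^{-\frac{\beta+1}{2\beta+1}}.
$$

The proof is in Appendix D. This answers, for the $L_1$ norm, the question raised in [13, Section 4].

## 5 Related work

The bias of binning was studied in [12, 15], and [10] bounded the total bias. A PAC-Bayes counterpart appears in [9]. Wang [20] tracks the dependence on the error rate $\epsilon$ of the classifier and conjectures the exact rate $(L\epsilon/n)^{1/3}$. Corollary 1 disproves this for fixed $L$ and $\epsilon$. Testing calibration [16] and estimating its $\ell_2$ version [5] are different problems.

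The passage from a sub-Gaussian supersample gap to an fCMI bound is standard [14, 18], and [11] develops it for general set-valued inputs. Theorem 2 verifies the required condition for xECE.

The closest work in technique is [17]. It introduced both the trigonometric approximation of $|u|$ with debiased terms and the moment-matching priors that we use. Cai and Low [4] sharpened these methods for normal means, and showed that bounded means admit a faster rate than unbounded ones. That contrast motivates our use of the pointwise Hölder constraint. The Besov classes $\mathcal B^\beta_{p,\infty}$ with $p<\infty$ lack this constraint, so there is no conflict with the lower bound of [13].

Several smaller devices are also borrowed. The product $\Pi$ is a fixed-sample form of the Poisson estimator of an exponential [2]. Clipping a debiased estimator appears in [13]. The statistic $A$ is a variational estimate, and another is studied in [1]. The selection rule in Theorem 4 is the likelihood encoder of channel synthesis [6]. To our knowledge, the extrapolation in $z$, the exact rates, and their dependence on $J$ are new.

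## 6 Conclusion and limitations

We determined the minimax rate for estimating the TCE under Hölder smoothness, both on test data and on training data under an fCMI budget. The estimator needs $\beta$, $L$ and an upper bound on the fCMI. Its constants are not optimized, and we do not track their dependence on $K$, $L$ or the error rate. In the binary Lipschitz case the gain is logarithmic, and we have not tested whether it is visible at practical sample sizes. Adaptation to unknown smoothness and $L_p$ calibration errors with $p>1$ are not treated here.

## Appendix A: Auxiliary lemmas and facts

Since $\kappa\ge1$, constants and powers of $\kappa$ can be absorbed into $e^{C\kappa}$. We do this without further comment.

### A.1 Known results

**(F1) Bounded differences** [3]. Suppose a function $g$ of independent variables changes by at most $c_m$ when the $m$-th variable changes. Then $\operatorname{Var}g\le\frac14\sum c_m^2$ and $\log\mathbb Ee^{\lambda(g-\mathbb Eg)}\le\frac{\lambda^2}8\sum c_m^2$.

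**(F2) Finner's inequality** [8]. Let $g_b\ge0$ be functions of independent variables, with each variable entering at most two of them. Then $\mathbb E\prod_bg_b\le\prod_b(\mathbb Eg_b^2)^{1/2}$.

**(F3) Sign patterns.** Let $\mathcal P$ be a finite-dimensional space of functions. Let $\epsilon_1,\dots,\epsilon_N$ be independent and centered, each with values in an interval of length $2$. For fixed points $v_m$,

$$\mathbb E\max_{p\in\mathcal P}\Big|\sum_m\operatorname{sgn}(p(v_m))\epsilon_m\Big|^2\le CN\dim\mathcal P.$$

Indeed, the sets $\{p\ge0\}$ have VC dimension at most $\dim\mathcal P$ [7]. Chaining bounds the mean of the maximum by $C\sqrt{N\dim\mathcal P}$ [19, Chapter 8], and (F1) bounds its variance by $N$.

**(F4) Moment matching** [4, 17]. For every integer $\kappa\ge1$ there are two probability measures on $[-1,1]$ whose moments agree up to order $\kappa$ and whose first absolute moments differ by at least $c/\kappa$. Here $c$ is universal.

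### A.2 Analytic estimates

Define the entire function

$$\varphi_T(u)=\frac2\pi\int_0^T\frac{1-\cos tu}{t^2}\,dt .$$

**Lemma 1.** The following hold for every $T>0$.

(a) For real $u$, $\big|\varphi_T(u)-|u|\big|\le2/T$.

(b) For complex $u$, $|\varphi_T'(u)|\le2e^{2T|\operatorname{Im}u|}$.

In (c) and (d), let $\sum_m h_m=1$, $x\in[-1,1]^N$ and $\mu\in[-1,1]$. Put $u=\sum h_mx_m$, $\sigma^2=\sum|h_m|^2$ and $S^2=\sum|h_m|^2(x_m-\mu)^2$.

(c) $|G_T(h;x,\mu)-\varphi_T(u)|\le TS^2e^{T^2S^2+T|\operatorname{Im}u|}$.

(d) $|\partial_\mu G_T(h;x,\mu)|\le3T\sigma^2e^{2T^2\sigma^2+T|\operatorname{Im}u|}$.

*Proof.* (a) With $T=\infty$ the formula gives $|u|$, and the omitted tail is at most $4/(\pi T)$.

(b) We have $\varphi_T'(u)=\frac2\pi\operatorname{Si}(Tu)$. The sine integral is bounded by $2$ on the real line, and $|\sin y/y|\le e^{|\operatorname{Im}y|}$. Integrating vertically gives $|\operatorname{Si}(a+\mathrm ib)|\le2+|b|e^{|b|}\le2e^{2|b|}$.

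(c) For complex $y$, the power series gives

$$|(1+y)e^{-y}-1|\le1+(|y|-1)e^{|y|}\le e^{|y|^2}-1.$$

The second inequality follows by comparing derivatives, because $e^a\le2e^{a^2}$ for real $a$.

Let $y_m=\mathrm ith_m(x_m-\mu)$. Then $\Pi(t)=e^{\mathrm itu}\prod_m(1+y_m)e^{-y_m}$. Hence, for $|t|\le T$,

$$|\Pi(t)-e^{\mathrm itu}|\le e^{T|\operatorname{Im}u|}(e^{t^2S^2}-1)\le t^2S^2e^{T^2S^2+T|\operatorname{Im}u|}.$$

Divide by $t^2$ and integrate.

(d) Since $\sum h_m=1$,

$$\partial_\mu\Pi(t)=e^{\mathrm it\mu}\sum_m\mathrm ith_my_m\prod_{m'\ne m}(1+y_{m'}).$$

We have $|1+y|\le e^{\operatorname{Re}y+|y|^2/2}$, and this exponent is at least $-1/2$. Also $\sum\operatorname{Re}y_m=-t\operatorname{Im}u$ and $\sum|y_m|^2\le4T^2\sigma^2$. Each product is therefore at most $e^{1/2+2T^2\sigma^2+T|\operatorname{Im}u|}$ in modulus. Finally, $\sum|th_my_m|\le2t^2\sigma^2$ and $4\sqrt e/\pi<3$. ∎

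**Lemma 2.** For an entire function $g$ and any constant $g_0$,

$$|g(1)-\mathcal Tg|\le C\rho_1^{-\nu}\max_{|z|=\rho_1}|g(z)-g_0|.\tag{4}$$

For a random entire function $g$ and $p\in\{1,2\}$,

$$\|\mathcal Tg\|_{L^p}\le2\rho_0^{-\nu}\sup_{|z|=\rho_0}\|g(z)\|_{L^p}.\tag{5}$$

*Proof.* Express the Taylor coefficients by Cauchy's formula on the indicated circle and sum the geometric series. For (5), also use Minkowski's inequality and $\rho_0\le1/2$. ∎

### A.3 Properties of the smoother

Fix a class $k$, a bin, and its scores. Put

$$\delta_m=\Delta_k(v_m),\qquad u_j(z)=(H(z)\delta)_j,\qquad\mathcal E_N=\sqrt{\frac N\kappa}+\frac N{\kappa B^\beta}.$$

By Taylor's theorem, there are $p_\ell\in\mathcal P_\ell$ such that, on the bin,

$$|\Delta_k-p_\ell|\le CB^{-\beta}2^{-\beta\ell}.\tag{6}$$

The definition of $\ell_*$ gives $\kappa\le2^{\beta\ell_*}\le2^\beta\kappa$.

**Lemma 3.** Under Assumption 1, for any positions of the scores:

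(a) Each row of $H(z)$ sums to $1$. The squared Euclidean norm of row $j$ equals $\sigma_j^2$ for $|z|=\rho_0$, and is at most $C\kappa^{1+2d/\beta}\sigma_j^2$ for $|z|\le\rho_1$.

(b) $T_j\sigma_j\le\sqrt\kappa$, $\ \sum_j\sigma_j\le C\sqrt N$, and $\sum_j1/T_j\le C\mathcal E_N$.

(c) $T_j|u_j(z)-u_j(0)|\le C\kappa$ for $|z|\le\rho_1$. In particular, $T_j|\operatorname{Im}u_j(z)|\le C\kappa$.

(d) $\sum_j|u_j(1)-\delta_j|\le C\mathcal E_N$.

*Proof.* (a) The spaces $\mathcal P_\ell$ are nested and contain the constants. So the $D_\ell$ are mutually orthogonal projections, $H(z)\mathbf 1=\mathbf 1$, and $H(z)H(z)^*=\sum|z|^{2\ell}D_\ell$. It remains to note that $(\rho_1/\rho_0)^{2\ell_*}\le C\kappa^{1+2d/\beta}$.

(b) The first claim follows from the definition of $T_j$. Since $\operatorname{tr}D_\ell\le\dim\mathcal P_\ell\le C2^{d\ell}$, we have $\sum_j\sigma_j^2\le C\sum_\ell2^{-d\ell}\le C$. Cauchy–Schwarz gives the second claim.

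For $\ell\ge1$, the matrix $D_\ell$ is block diagonal over the subcubes of level $\ell-1$. A block of size $N'$ is a projection of rank at most $2^d\dim\mathcal P_0$. Its Frobenius norm is thus at most $C$, and the absolute values of its entries sum to at most $CN'$. Hence $\sum_j\alpha_j\le CN$, which gives the third claim.

(c) For $\ell\ge1$, $D_\ell$ annihilates $(p_{\ell-1}(v_m))_m$. By (6),

$$|(D_\ell\delta)_j|\le CB^{-\beta}\rho_1^{-2\ell}\sum_m|(D_\ell)_{jm}|.$$

Multiplying by $\rho_1^\ell$ and summing gives $|u_j(z)-u_j(0)|\le CB^{-\beta}\alpha_j\le C\kappa/T_j$. The last assertion holds because $u_j(0)$ is real.

(d) By (6) and the optimality of the projection,

$$\|H_{\ell_*}\delta-\delta\|_1\le\sqrt N\,\|H_{\ell_*}\delta-\delta\|_2\le\frac{CN}{\kappa B^\beta}.\qquad∎$$

## Appendix B: Proofs of Sections 2 and 3

### B.1 Proof of Proposition 1

Let $V$ be uniform on $[0,1]$.

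First take $\Delta_1(v)=\min\{1,L\}\sin(2\pi Bv)/(2\pi B)$. This defines a distribution because $|\Delta_1(v)|\le\min\{v,1-v\}$. The TCE is at least $c/B$. The residual has mean zero in each bin, so $\mathbb E\,\mathrm{ECE}\le\sqrt{B/n}$. This proves the claim for $B\le c'n^{1/3}$, where $c'$ is a small constant.

For larger $B$, take $\Delta_1=0$ and put $x=n/B$. At least $B/2$ bins meet $[1/4,3/4]$. In each of them, the sum $\Sigma$ of the residuals satisfies $\mathbb E\Sigma^2\ge cx$ and $\mathbb E\Sigma^4\le3x^2+x$. Hölder's inequality gives

$$\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}\ge c\min\{x,\sqrt x\}.$$

Hence $\mathbb E\,\mathrm{ECE}\ge c\min\{1,\sqrt{B/n}\}\ge cn^{-1/3}$, while the TCE is zero. ∎

### B.2 Proof of Theorem 1

Condition on all scores, and fix a class and a nonempty bin. The residuals $r_m\in[-1,1]$ are independent with means $\delta_m$. Let $\bar\delta$ be the average of the $\delta_m$, and write $G_j(z;x,\mu)=G_{T_j}(H_{j\cdot}(z);x,\mu)$.

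**Step 1: Extrapolation of the noiseless statistic.** Let $g_j(z)=G_j(z;\delta,\bar\delta)$. Assumption 1 gives $|\delta_m-\bar\delta|\le CB^{-\min\{\beta,1\}}$. By Lemma 3(a,b), for $|z|\le\rho_1$ the quantity $S$ of Lemma 1 satisfies

$$T_j^2S^2\le C\kappa^{2+2d/\beta}B^{-2\min\{\beta,1\}}\le C,$$

where the last step uses $\kappa\le\log(eB)$. Lemma 1(c) then gives

$$|g_j(z)-\varphi_{T_j}(u_j(z))|\le\frac C{T_j}e^{T_j|\operatorname{Im}u_j(z)|}.\tag{7}$$

Combining (7) with Lemmas 1(b) and 3(c),

$$|g_j(z)-\varphi_{T_j}(u_j(0))|\le e^{C_0\kappa}/T_j\qquad(|z|\le\rho_1),$$

where $C_0$ does not depend on $\nu$. Fix $C_1=C_0/\log\rho_1$. Then (4) gives $|\mathcal Tg_j-g_j(1)|\le C/T_j$.

Since $u_j(1)$ is real, (7) and Lemma 1(a) give $\big|g_j(1)-|u_j(1)|\big|\le C/T_j$. Summing over $j$ with Lemma 3(b,d),

$$\Big|\sum_j\mathcal Tg_j-\|\delta\|_1\Big|\le C\mathcal E_N.\tag{8}$$

With $C_1$ fixed, we also have $\rho_0^{-\nu}\le e^{C\kappa}$.

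**Step 2: Variance.** Let $|z|=\rho_0$ and $\eta=(H(z)(r-\delta))_j$. By (F1) and Lemma 3(a), the real and imaginary parts of $\eta$ are sub-Gaussian with variance proxy $\sigma_j^2$. Since $T_j\sigma_j\le\sqrt\kappa$,

$$\|\eta\|_{L^4}\le C\sigma_j,\qquad\|e^{2T_j|\eta|}\|_{L^4}\le e^{C\kappa}.\tag{9}$$

Apply Lemma 1(c) with $u=u_j(z)+\eta$ and $S^2\le4\sigma_j^2$. Then apply Lemma 1(b) on the segment from $u_j(z)$ to $u_j(z)+\eta$. Using Lemma 3(c), we get

$$|G_j(z;r,\bar r)-\varphi_{T_j}(u_j(z))|\le e^{C\kappa}(\sigma_j+|\eta|)e^{2T_j|\eta|}.$$

By (9), the right side has $L^2$ norm at most $e^{C\kappa}\sigma_j$. By (5), $\Psi_j$ is within $e^{C\kappa}\sigma_j$ in $L^2$ of the nonrandom number $\mathcal T[\varphi_{T_j}\circ u_j]$. Minkowski's inequality and Lemma 3(b) give

$$\operatorname{Var}\Psi\le e^{C\kappa}N.\tag{10}$$

**Step 3: Mean.** For fixed $\mu$, the function $G_j(z;x,\mu)$ is affine in each $x_m$. Independence therefore gives $\mathbb EG_j(z;r,\bar\delta)=g_j(z)$ for every $z$.

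For $|z|=\rho_0$, Lemmas 1(d) and 3 give

$$|G_j(z;r,\bar r)-G_j(z;r,\bar\delta)|\le e^{C\kappa}\sigma_je^{T_j|\eta|}\,|\bar r-\bar\delta|.$$

By (9) and $\operatorname{Var}\bar r\le1/N$, the right side has mean at most $e^{C\kappa}\sigma_j/\sqrt N$. Then (5) yields $|\mathbb E\Psi_j-\mathcal Tg_j|\le e^{C\kappa}\sigma_j/\sqrt N$. Summing over $j$ and using (8),

$$\big|\mathbb E\Psi-\|\delta\|_1\big|\le C\mathcal E_N+e^{C\kappa}.\tag{11}$$

**Step 4: Clipping.** If $\operatorname{sgn}(p_{\ell_*}(v_m))\delta_m\ne|\delta_m|$, then $|\delta_m|\le|\delta_m-p_{\ell_*}(v_m)|$. Hence (6) implies

$$\big|A-\|\delta\|_1\big|\le C\mathcal E_N+\zeta,\qquad\zeta=\max_{p\in\mathcal P_{\ell_*}}\Big|\sum_m\operatorname{sgn}(p(v_m))(r_m-\delta_m)\Big|.$$

By (F3), $\mathbb E\zeta^2\le C\kappa^{d/\beta}N$. Put $\xi=|\Psi-\mathbb E\Psi|+\zeta$. By (10) and (11),

$$|\Psi-A|\le C\mathcal E_N+e^{C\kappa}+\xi,\qquad\mathbb E\xi^2\le e^{C_3\kappa}N,$$

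where no constant depends on $C_2$. Fix $C_2=C_3+1$.

By construction, $|F-\Psi|=(|\Psi-A|-e^{C_2\kappa}\sqrt N)_+$. Since $(x-y)_+\le x^2/y$ for $y>0$,

$$\mathbb E|F-\Psi|\le C\mathcal E_N+e^{C\kappa}+e^{-\kappa}\sqrt N\le C\mathcal E_N+e^{C\kappa}.$$

So (11) also holds with $F$ in place of $\Psi$.

**Step 5: Summation.** The bin counts satisfy $\sum_bN_b=n$ and $\sum_b\sqrt{N_b}\le\sqrt{nB^d}$. Summing over bins and classes, the conditional mean of xECE differs from $\frac1{2n}\sum_k\sum_{m=1}^n|\Delta_k(V_m)|$ by at most the right side of (2). The expectation of this last sum is $\mathrm{TCE}(f_w)$. ∎

### B.3 Proof of Theorem 2

Write $\Gamma=\Gamma_A+\sum_b\Gamma_b$. Here $\Gamma_A$ collects all the terms $A_{b,k}$, and $\Gamma_b$ collects the terms $F_{b,k}-A_{b,k}$ of bin $b$. Each of these changes sign under $U\mapsto\bar U$, so each has mean zero.

Inserting or deleting a point changes one $A_{b,k}$ for each class, by at most $1$. Flipping $U_m$ therefore changes $\Gamma_A$ by at most $2K/n$. By (F1), $\log\mathbb Ee^{\lambda\Gamma_A}\le\lambda^2K^2/(2n)$.

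Let $\tilde N_b$ be the number of entries of $\tilde z$ whose score lies in bin $b$, so that $\sum_b\tilde N_b=2n$. Clipping guarantees $|\Gamma_b|\le Ke^{C_2\kappa}\tilde N_b^{1/2}/n$. Moreover, $\Gamma_b$ depends on $U_m$ only if row $m$ has an entry in bin $b$. Each $U_m$ thus enters at most two of the $\Gamma_b$. By (F2) and Hoeffding's lemma,

$$\log\mathbb Ee^{\lambda\sum_b\Gamma_b}\le\frac12\sum_b\log\mathbb Ee^{2\lambda\Gamma_b}\le\frac{2\lambda^2K^2e^{2C_2\kappa}}n.$$

Cauchy–Schwarz combines the two bounds. ∎

## Appendix C: Proofs of Section 4

### C.1 Proof of Theorem 3

**The general bound.** The gap $\Gamma=\mathrm{xECE}(f_W,S_{\rm tr})-\mathrm{xECE}(f_W,S_{\rm te})$ is a function of $(f_W(\tilde X),\tilde Z,U)$. Apply the Donsker–Varadhan inequality given $\tilde Z$, with the reference law under which $U$ is independent of $f_W(\tilde X)$. Using $e^{|x|}\le e^x+e^{-x}$ and Theorem 2,

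$$\lambda\,\mathbb E|\Gamma|\le\mathrm{fCMI}+\log2+\lambda^2e^{C\kappa}/n\qquad(\lambda>0).$$

Optimizing over $\lambda$ gives $\mathbb E|\Gamma|\le e^{C\kappa}\sqrt{(1+\mathrm{fCMI})/n}$.

For a fixed model, the fCMI is zero and the two values of xECE are independent copies. Jensen's inequality then gives

$$\mathbb E\big|\mathrm{xECE}(f_w,S_{\rm te})-\mathbb E\,\mathrm{xECE}(f_w,S_{\rm te})\big|\le e^{C\kappa}/\sqrt n.$$

Since $S_{\rm te}$ is independent of $W$, this bound and Theorem 1 apply conditionally on $W$. Adding the three bounds proves (3).

**The choice of parameters.** Take $c_1\le1/(4(2\beta+d))$, and small enough that the factor $e^{C\kappa}$ in (3) is at most $C(e+Q)^{\gamma/2}$.

We first check that $\kappa\le\log(eB)$. This is clear if $\kappa=1$. If $\kappa>1$, then $\log(e+n)>4$, so $\kappa\le(\log n)/(2(2\beta+d))\le\sqrt n$, and hence $\kappa\le\log B$.

In both cases $B\asymp(n/\kappa)^{1/(2\beta+d)}$ and $\kappa\asymp\log(e+Q)$. The four terms of (3) are bounded as follows.

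- The first two are at most $Cn^{-\gamma}\kappa^{\gamma-1}$.
- The third is at most $Cn^{\gamma/2-2\gamma}\le Cn^{-\gamma}/\log(e+n)$.
- For the fourth, note that $\sqrt{(1+J)/n}=n^{-\gamma}Q^{-1/2}$ and $\gamma/2<1/4$. If $Q\ge1$, the term is at most $Cn^{-\gamma}Q^{-1/4}\le Cn^{-\gamma}/\log(e+Q)$. If $Q<1$, it is at most $C(n^{-1/2}+\sqrt{J/n})$.

Each of these is at most $C\varepsilon(n,J)$. ∎

### C.2 Proof of Theorem 4

**A family of distributions.** Let $V$ be uniform on $[\frac1{2K},\frac1K]^d$, so that all $K$ coordinates of the score are at least $1/(2K)$. Split this cube into $B^d$ congruent cells.

Fix a nonzero smooth $\psi$ with compact support in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$. Let $\psi_b$ be $\psi$ composed with the affine map from cell $b$ onto $[0,1]^d$. For $\theta\in\mathbb R^{B^d}$, let $P_\theta$ be the law of $(V,Y)$ with

$$\Delta_1=-\Delta_K=\sum_b\theta_b\psi_b,\qquad\Delta_k=0\ \text{ otherwise}.$$

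Suppose $\max_b|\theta_b|\le c_0B^{-\beta}$ for a small constant $c_0$. Then all conditional class probabilities are positive and Assumption 1 holds. The law of $Y$ does not depend on $\theta$, because $\int\psi=0$. The calibration error is

$$\mathrm{TCE}_\theta=\|\psi\|_{L_1}B^{-d}\sum_b|\theta_b|.$$

Let $M=\lfloor e^J\rfloor$. We take an input to be an $M$-tuple of scores, and the models to be $f_w(x)=x_w$ for $w=1,\dots,M$. Every algorithm then has $\mathrm{fCMI}\le I(W;U\mid\tilde Z)\le\log M\le J$.

**Lemma 4.** Let $\pi_0,\pi_1$ be priors on the admissible $\theta$, and let $\mathsf P_i=\int P_\theta^{\otimes n}\,\pi_i(d\theta)$. Suppose that

$$\log\big(1+\chi^2(\mathsf P_0\|\mathsf P_1)\big)\le\frac{1+J}4.\tag{12}$$

Suppose also that there are $t_0,t_1$ and $\tau>0$ with $|t_0-t_1|\ge4\tau$ and

$$\pi_i\big(|\mathrm{TCE}_\theta-t_i|>\tau\big)\le\frac1{8M},\qquad i=0,1.\tag{13}$$

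Then every estimator has expected error at least $\tau/8$ for some pair $(\mathcal D,\mathcal A)$ satisfying Assumption 1.

*Proof.* Given $\theta^1,\dots,\theta^M$, define $\mathcal D$ as follows. Draw $Y$ from the common label law. Given $Y$, draw the coordinates $X_w$ independently from $P_{\theta^w}(\cdot\mid Y)$. Then $(f_w(X),Y)\sim P_{\theta^w}$.

Let $\varrho_w>0$ be $d\mathsf P_0/d\mathsf P_1$ evaluated at the training labels and the training scores of model $w$. Consider two ways of drawing $(\mathcal D,\mathcal A)$.

- *Scenario 1.* Draw all $\theta^w$ independently from $\pi_1$. The algorithm returns $w$ with probability $\varrho_w/\sum_{w'}\varrho_{w'}$.
- *Scenario 0.* Draw $w^*$ uniformly. Draw $\theta^{w^*}$ from $\pi_0$ and the other parameters from $\pi_1$, independently. The algorithm always returns $w^*$.

As a reference measure, use the counting measure on $w$ times the law of $S_{\rm tr}$ in Scenario 1. The densities of $(W,S_{\rm tr})$ are then $\varrho_w/\sum_{w'}\varrho_{w'}$ in Scenario 1 and $\varrho_w/M$ in Scenario 0.

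In Scenario 1, given the labels, the $\varrho_w$ are independent with mean $1$. The total variation distance between the scenarios is therefore

$$\frac12\,\mathbb E\Big|\frac1M\sum_w\varrho_w-1\Big|\le\frac12\sqrt{\frac{\chi^2(\mathsf P_0\|\mathsf P_1)}M}\le\frac12 .$$

The last step uses (12) and $e^{(1+J)/4}-1\le\lfloor e^J\rfloor$.

Now guess the scenario $i$ whose $t_i$ is nearer to $\hat\tau$. The two error probabilities of this test sum to at least $1/2$. By (13) and a union bound over the models, $|\mathrm{TCE}(f_W)-t_i|\le\tau$ with probability at least $7/8$ in Scenario $i$. On that event, a wrong guess forces $|\hat\tau-\mathrm{TCE}(f_W)|\ge\tau$.

So in one of the scenarios, the error is at least $\tau$ with probability at least $1/8$. That scenario is a mixture of admissible pairs $(\mathcal D,\mathcal A)$, and one of them has expected error at least $\tau/8$. ∎

**The term $\sqrt{(1+J)/n}$.** Under $P_0$ and given the scores, the variables

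$$\xi_m=\psi_b(V_m)\Big(\frac{Y_{m,1}}{V_{m,1}}-\frac{Y_{m,K}}{V_{m,K}}\Big),\qquad V_m\text{ in cell }b,$$

are independent and centered, with $\mathbb E\xi_m^2\le4K$. The likelihood ratio of $P_\theta$ to $P_0$ for the labels in cell $b$ is $\prod_m(1+\theta_b\xi_m)$.

Take $B=1$. Let $\pi_1$ be the point mass at $0$, and $\pi_0$ the point mass at $a=c\sqrt{(1+J)/n}$. Then $1+\chi^2\le(1+4Ka^2)^n$. For small $c$, the value $a$ is admissible and (12) holds. Condition (13) holds with $\tau=\|\psi\|_{L_1}a/4$.

Lemma 4 gives the lower bound $c\sqrt{(1+J)/n}=cn^{-\gamma}Q^{-1/2}$. This proves the theorem when $Q\le Q_0$, for any fixed constant $Q_0$.

**The logarithmic term.** Let $Q>Q_0$ with $Q_0$ large, and put

$$\kappa=\lceil\log(8Q)\rceil,\qquad B=\lfloor(n/\kappa)^{1/(2\beta+d)}\rfloor,\qquad a=c_2(\kappa/n)^\gamma .$$

Since $\kappa\le Q\le n$, we have $B\ge1$ and

$$2^{-d}(n/\kappa)^{1-2\gamma}\le B^d\le(1+J)Q.$$

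For small $c_2$, it follows that $a\le c_0B^{-\beta}$ and $\Lambda:=4Ka^2n/B^d\le\kappa/e^2$.

Under $\pi_i$, let the $\theta_b$ be independent. With probability $1/2$, $\theta_b=0$. Otherwise $\theta_b/a$ is drawn from the $i$-th measure of (F4). The $j$-th moments of $\theta_b$ under the two priors agree for $j\le\kappa$, and differ by at most $a^j$ for $j>\kappa$.

*Verification of (12).* Condition on the scores, and let $N_b$ be the number that fall in cell $b$. Let $\mathcal L_i$ be the $\pi_i$-average of $\prod_m(1+\theta_b\xi_m)$ in that cell. The atom at zero gives $\mathcal L_1\ge1/2$. Products of the $\xi_m$ over distinct index sets are orthogonal under $P_0$. So the conditional divergence in cell $b$ satisfies

$$\chi_b^2\le2\,\mathbb E_{P_0}(\mathcal L_0-\mathcal L_1)^2\le2\sum_{j>\kappa}\binom{N_b}j(4Ka^2)^j .$$

The scores have the same law under both mixtures, and the cells are conditionally independent. Hence $1+\chi^2=\mathbb E\prod_b(1+\chi_b^2)$. The multinomial factorial moments satisfy

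$$\mathbb E\prod_b\binom{N_b}{j_b}\le\prod_b\frac{(n/B^d)^{j_b}}{j_b!}.$$

Expand the product, and use $\Lambda^j/j!\le(e\Lambda/j)^j\le e^{-j}$ for $j>\kappa$. This gives

$$1+\chi^2\le\Big(1+2\sum_{j>\kappa}\frac{\Lambda^j}{j!}\Big)^{B^d}\le\exp(2B^de^{-\kappa})\le e^{(1+J)/4}.\tag{14}$$

*Verification of (13).* Let $t_i$ be the mean of $\mathrm{TCE}_\theta$ under $\pi_i$, and let $\tau=|t_0-t_1|/4$. By (F4), $\tau\ge ca/\kappa$. Hoeffding's inequality bounds the probability in (13) by

$$2e^{-cB^d/\kappa^2}\le2e^{-c(1+J)Q/\kappa^3}.$$

For large $Q_0$, this is at most $e^{-J}/8\le1/(8M)$.

Lemma 4 now gives the lower bound $ca/\kappa\ge cn^{-\gamma}[\log(e+Q)]^{\gamma-1}$. Both constructions use the same model family, and the larger of the two bounds is at least $c\,\varepsilon(n,J)$. ∎

## Appendix D: Proof of Theorem 5

**Upper bound.** Here $d=1$. For a small constant $c_3$ and large $n$, take

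$$\kappa=c_3\log n,\qquad B=\lceil(n/\kappa)^{1/(2\beta+1)}\rceil,\qquad T=\kappa B^\beta .$$

Then $T^2B/n\le C\kappa$, and $1/T$ has the order claimed in the theorem.

Let $H_\ell$ be the $L_2$ projection onto piecewise polynomials of degree at most $s$ on $B2^\ell$ equal intervals. Define $D_\ell$ and $\ell_*$ as before. By scaling, the $H_\ell$ are uniformly bounded on $L_\infty$, and the kernels satisfy $D_\ell(x,x)\le CB2^\ell$. By (6), $\|H_\ell g-g\|_\infty\le CB^{-\beta}2^{-\beta\ell}$.

Fix $x$ and write

$$\sum_{\ell=0}^{\ell_*}z^\ell\int D_\ell(x,y)\,dY(y)=u(z)+\eta(z),\qquad u(z)=\sum_{\ell=0}^{\ell_*} z^\ell(D_\ell g)(x).$$

Then $|u(1)-g(x)|\le C/T$, and $T|u(z)-u(0)|\le C\kappa$ for $|z|\le\rho_1$.

The coefficients of $\eta$ are independent centered Gaussians, so $\omega(z)=\mathbb E\eta(z)^2=n^{-1}\sum_\ell z^{2\ell}D_\ell(x,x)$ is known. The statistic

$$G_x(z)=\frac2\pi\int_0^T\frac{1-e^{t^2\omega(z)/2}\cos\big(t(u(z)+\eta(z))\big)}{t^2}\,dt$$

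is entire in $z$ and has mean exactly $\varphi_T(u(z))$. Choose $\nu=\lceil C_1\kappa\rceil$ as in Step 1 of Appendix B.2. Then Lemma 1(a,b) and (4) give

$$\big|\mathbb E\,\mathcal TG_x-|g(x)|\big|\le C/T.$$

For $|z|=\rho_0$, we have $|\omega(z)|\le\mathbb E|\eta(z)|^2\le CB/n\le C\kappa/T^2$. It follows that $|G_x-\varphi_T(u+\eta)|\le e^{C\kappa+T|\eta|}/T$ on this circle. Lemma 1(b) and Gaussian moment bounds then give $\|G_x(z)-\varphi_T(u(z))\|_{L^2}\le e^{C\kappa}/T$. By (5), $\mathcal TG_x$ has standard deviation at most $e^{C\kappa}/T$.

The estimator $\int_0^1\mathcal TG_x\,dx$ is a sum of $B$ independent terms, one for each coarse interval. Its bias is at most $C/T$, and its standard deviation is at most $e^{C\kappa}/(T\sqrt B)$. The constant $C$ does not depend on $c_3$, so the standard deviation is $\mathcal O(1/T)$ when $c_3$ is small.

**Lower bound.** Use the priors and parameters from the logarithmic term in Appendix C.2, with $K=2$ and $J=0$. Let the cells partition $[0,1]$, and put $g=\sum_b\theta_b\psi_b$. Then $\|g\|_{L_1}$ is given by the same formula as $\mathrm{TCE}_\theta$, so (13) holds.

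Under $g=0$, the likelihood ratios for two values $\theta_b,\theta_b'$ in one cell have inner product $e^{\theta_b\theta_b'v}$, where $v=n\|\psi\|_{L_2}^2/B\le n/B$. Expanding the exponential and using $\mathcal L_1\ge1/2$,

$$\chi_b^2\le2\sum_{j>\kappa}\frac{(a^2v)^j}{j!}\le2\sum_{j>\kappa}\frac{\Lambda^j}{j!}.$$

The cells are independent, so (14) holds. The testing argument of Lemma 4 with $M=1$ gives the lower bound $ca/\kappa\asymp n^{-\gamma}(\log n)^{\gamma-1}$. ∎
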